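# On the Number of Intervals for Estimating the Distribution of a Conditional Expectation

Claude

*Autonomous unpublished manuscript*

*Abstract:* - The OLP method estimates the distribution of $E(Y|X)$ by the empirical distribution of the means of $Y$ over $k$ percentile intervals of $X$. We ask which $k$ is best for this purpose. For continuous $X$, moments of order above three and a conditional variance bounded away from zero, we give a formula for the Kantorovich error with an explicit remainder. In the bivariate Gaussian model with correlation $0<|\rho|<1$, the best $k$ is asymptotically about $1.64\,(n\rho^2/(1-\rho^2))^{3/5}$, and the error has order $n^{-2/5}$. For constant conditional variance and a regression function that is smooth on the percentile scale, with nondegenerate interior turning points at distinct heights, the two orders become $n^{1/2}$ and $n^{-3/8}$. Finally, suppose that the noise is additive, independent of $X$ and has enough moments, and that the regression function merely has bounded variation. Then the method attains the minimax rate $n^{-s/(2s+1)}$ for distribution functions of smoothness $1<s\le2$, and an extrapolated version does so for every $s>2$.

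*Key-Words:* - Conditional Expectation, Kantorovich Metric, Percentile Intervals, Rearrangement, Minimax Rate.

## 1 Introduction

This paper studies the estimation of the distribution function $F$ of $E(Y|X)$ from $n$ independent copies of $(X,Y)$. The OLP estimator of Lando and Ortobelli [1] cuts the sample into $k$ groups at the percentiles of $X$ and returns the empirical distribution of the group means of $Y$. They assess it by simulation, in the Kantorovich and Kolmogorov metrics. They suggest $k=\lfloor\sqrt n\rfloor$ or $k=\lceil n^{|\hat\rho|^{2/3}}\rceil$, where $\hat\rho$ is the sample correlation. Their theoretical analysis, however, concerns the mean squared error of the fitted step function. We ask how large the error of the *distribution* is, and which $k$ minimizes it.

Two lines of earlier work suggest an error of order $n^{-1/3}$. First, the step function is best with about $n^{1/3}$ intervals [2]. Sorting does not increase its error [3], so the bound $n^{-1/3}$ passes to $F$. Second, in nested simulation one draws $k$ values of $X$ and averages $n/k$ conditional draws of $Y$ at each. The bias has order $k/n$ and the standard deviation has order $k^{-1/2}$, which again gives $n^{-1/3}$ [4], [5].

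Faster rates are known with further resources. Under conditional sampling, one can use extrapolation [6]. Multilevel methods reach $n^{-2/5}$ at a fixed point, and nearly $n^{-1/2}$ with adaptive sampling [7]. From an ordinary sample, two rounds of kernel smoothing give $n^{-2/5}$ for a twice differentiable, strictly monotone regression function [8]. Sorted kernel estimates in the cube root regime are treated in [9].

We show that the OLP estimator can reach $n^{-2/5}$ without conditional sampling, smoothing or a smooth regression function. Each group mean carries noise of size $h=\sqrt{k/n}$, which blurs $F$ as a kernel of bandwidth $h$ would. The groups are also stratified, so only the fraction of them within about $h$ of a level $t$ contributes appreciably to the variance at $t$. (Multilevel methods exploit a similar fact.) The standard deviation therefore has order $(nk)^{-1/4}$, which *decreases* as intervals are added, while the bias increases.

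Section 2 fixes the setting, and Section 3 proves the formula for the error. Section 4 derives the optimal $k$ with constants, compares the formula with the simulations in [1], and gives a data-based rule. Section 5 proves minimax optimality for additive noise. Our formula has the form found for kernel density estimates by Devroye and Györfi [10] and Hall and Wand [11]. The bias term $k/n$ and the idea of removing it by extrapolation come from [4]–[6]. The selection rule follows Lepskii [12].

## 2 Problem Formulation

Let $X$ have a continuous distribution function $F_X$, so that $U=F_X(X)$ is uniform. Put
$$m(u)=E(Y|U=u),\qquad \sigma^2(u)=\mathrm{Var}(Y|U=u),\qquad \varepsilon=Y-m(U).$$
Then $F$ is the distribution function of $m(U)$. We say that $F$ is *not singular* if it has a nonzero absolutely continuous part.

The Kantorovich metric is $K(F,G)=\int|F-G|\,dt$. It equals the smallest mean distance over all couplings, and also the largest difference between the two means of a 1-Lipschitz function.

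We write $Z$ for an independent standard normal variable, with distribution function $\Phi$ and density $\varphi$. The positive constants $c,C$ do not depend on $n$ or $k$, and $\asymp$ denotes bounds in both directions with such constants.

### 2.1 The OLP Estimator

Let $n\ge3$ and $1\le k\le n$. The group $I_j$ contains the observations whose $X$-rank lies in $(\lceil (j-1)n/k\rceil,\lceil jn/k\rceil]$. Let $n_j$ be its size, $w_j=n_j/n$, and $\hat a_j$ the mean of its responses. Define
$$\hat F_k(t)=\sum_{j=1}^k w_j1\{\hat a_j\le t\},\qquad K_{n,k}=K(\hat F_k,F),\qquad h=\sqrt{k/n}.$$
We denote by $k_n^*$ any minimizer of $EK_{n,k}$ over $1\le k\le n$. Note that
$$\tfrac12\le kw_j\le2,\qquad |kw_j-1|\le h^2,\qquad \sqrt{h/k}=(nk)^{-1/4}=(nh)^{-1/2}. \tag{1}$$
Let $\mathbf X=(X_1,\dots,X_n)$, and let $\bar m_j$ and $\bar\sigma_j^2$ be the averages of $m(U_i)$ and $\sigma^2(U_i)$ over $I_j$. Given $\mathbf X$, the $\hat a_j$ are independent, with means $\bar m_j$ and variances $\bar\sigma_j^2/n_j$.

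### 2.2 Assumptions and Tools

Sections 3 and 4 use the following condition.

**(A)** $\sigma\ge\sigma_0>0$, $E|\varepsilon|^3<\infty$, and $m,\sigma\in L^p(0,1)$ for some $3<p\le\infty$.

For $\psi\in L^1(0,1)$, let $\omega(\psi,\delta)=\sup_{0\le x\le\delta}\int_0^{1-x}|\psi(u+x)-\psi(u)|\,du$, and put
$$\delta_k=k^{-1+1/p}+\omega(m,1/k)+\omega(\sigma^2,1/k).$$
If $m$ and $\sigma$ have bounded variation, we take $p=\infty$ and obtain $\delta_k\le C/k$. If $m$ is monotone, Hölder's inequality gives $\omega(m,\delta)\le2\|m\|_p\,\delta^{1-1/p}$.

We use the mean central limit theorem [13]: for independent centered $\xi_i$ with $\sum E\xi_i^2=d^2>0$,
$$K\Big(\mathrm{Law}\big(\textstyle\sum\xi_i\big),N(0,d^2)\Big)\le d^{-2}\sum E|\xi_i|^3. \tag{2}$$
Also, if $H=\Phi$ or $H=\Phi(1-\Phi)$ and $d,d'>0$, then
$$\int\Big|H\Big(\frac{t-y}{d}\Big)-H\Big(\frac{t-y'}{d'}\Big)\Big|\,dt\le|y-y'|+|d-d'|. \tag{3}$$
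For $H=\Phi$, couple $y+dZ$ with $y'+d'Z$. The other case follows because $x(1-x)$ is 1-Lipschitz on $[0,1]$.

**Lemma 1.** *Let $\psi\in L^1(0,1)$, and let $\bar\psi_j$ be the average of $\psi(U_i)$ over $I_j$. Then, with an absolute constant $C$,*
$$E\,\frac1n\sum_j\sum_{i\in I_j}|\psi(U_i)-\bar\psi_j|\le C\,\omega(\psi,1/k).$$

**Proof.** By (1) and exchangeability, the left side is at most
$$2k\,E\big[|\psi(U_1)-\psi(U_2)|\,1\{1\text{ and }2\text{ are in the same group}\}\big].$$
Given $U_1,U_2$ at distance $x$, the number $S$ of observations between them is binomial with parameters $n-2$ and $x$. A common group forces $S\le n/k$, and
$$P(S\le n/k)\le e\,Ee^{-kS/n}\le e^{1-kx/6}.$$
Since $\omega(\psi,x)\le(1+kx)\,\omega(\psi,1/k)$, the left side is at most $4k\,\omega(\psi,1/k)\int_0^\infty(1+kx)e^{1-kx/6}dx$. ∎

## 3 A Formula for the Kantorovich Error

Let $q_h(t,u)=\Phi\big((t-m(u))/(h\sigma(u))\big)$, and define
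$$b_h(t)=Eq_h(t,U)-F(t),\qquad v_h(t)=E\big[q_h(t,U)(1-q_h(t,U))\big].$$
Thus $B(h)=\|b_h\|_1$ is the Kantorovich distance between the laws of $m(U)+h\sigma(U)Z$ and $m(U)$. The function $\Psi(b,d)=E|b+dZ|$, for $d\ge0$, is 1-Lipschitz in each argument and satisfies
$$\max\big(|b|,\sqrt{2/\pi}\,d\big)\le\Psi(b,d)\le|b|+d. \tag{4}$$

**Proposition 2.** *Assume (A), and put $R_{n,k}=\int\Psi\big(b_h(t),\sqrt{v_h(t)/k}\big)\,dt$. For all $1\le k\le n$,*
$$E\,|K_{n,k}-R_{n,k}|\le C\,(n^{-1/2}+\delta_k+h^2). \tag{5}$$
*If $Y$ is conditionally Gaussian given $X$, then $h^2$ can be replaced by $h^3$.*

**Proof.** *Step 1: Gaussian means.* Condition on $\mathbf X$ and apply (2) to the variables $\varepsilon_i/n_j$, $i\in I_j$. Coupling each group separately, we obtain conditionally independent standard normal variables $Z_j$ with
$$E\big(|\hat a_j-\bar m_j-n_j^{-1/2}\bar\sigma_jZ_j|\,\big|\,\mathbf X\big)\le\frac1{\sigma_0^2n_j^2}\sum_{i\in I_j}E(|\varepsilon_i|^3|\mathbf X).$$
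In the conditionally Gaussian case the left side is zero. By (1), $|n_j^{-1/2}-h|\le Ch^3$. Hence
$$\tilde F(t)=\sum_jw_j1\{\bar m_j+h\bar\sigma_jZ_j\le t\}$$
satisfies $EK(\hat F_k,\tilde F)\le Ch^2$, or $Ch^3$ in the Gaussian case.

*Step 2: concentration.* As a function of $Z_j$, the variable $\tilde K=K(\tilde F,F)$ has Lipschitz constant $w_jh\bar\sigma_j$. By the Efron–Stein inequality,
$$\mathrm{Var}(\tilde K|\mathbf X)\le\sum_jw_j^2h^2\bar\sigma_j^2\le\frac2n\sum_jw_j\bar\sigma_j^2 .$$
So $E|\tilde K-E(\tilde K|\mathbf X)|\le Cn^{-1/2}$. It remains to compare $E(\tilde K|\mathbf X)$ with $R_{n,k}$.

*Step 3: a fixed level.* Put $q_j(t)=\Phi((t-\bar m_j)/(h\bar\sigma_j))$ and
$$\tilde b=\sum_jw_jq_j-F,\qquad \tilde v=\sum_jw_jq_j(1-q_j),\qquad e(t)=E\big(|\tilde F(t)-F(t)|\,\big|\,\mathbf X\big).$$
Given $\mathbf X$, the variable $\tilde F(t)-F(t)-\tilde b(t)$ is a sum of independent centered terms bounded by $2/k$. By (1), its standard deviation $d$ differs from $\sqrt{\tilde v/k}$ by at most $h^2\sqrt{\tilde v/k}$. Its Kantorovich distance from $N(0,d^2)$ is at most $2/k$ by (2), and trivially at most $2d$. Therefore
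$$\big|e-\Psi(\tilde b,\sqrt{\tilde v/k})\big|\le C\min\big(1/k,\sqrt{\tilde v/k}\big)+h^2\sqrt{\tilde v/k}. \tag{6}$$

*Step 4: tails.* If $p<\infty$, set $T=k^{1/p}$ and $\Theta(t)=\min(1,C|t|^{-p})$. If $p=\infty$, set $T=\|m\|_\infty$ and $\Theta(t)=P(T+h\|\sigma\|_\infty|Z|\ge|t|)$.

We have $q_j(1-q_j)\le P(|\bar m_j+h\bar\sigma_jZ|\ge|t|\mid\mathbf X)$. The inequalities of Markov and Jensen thus give $E\tilde v\le\Theta$. Likewise, both $v_h(t)$ and $\mathrm{Var}\,q_h(t,U)$ are at most $\min(Eq_h,1-Eq_h)\le\Theta(t)$. For either choice of $\Theta$,
$$\int\sqrt\Theta\le C,\qquad \frac Tk+\frac1{\sqrt k}\int_{|t|>T}\sqrt\Theta\le C(k^{-1+1/p}+n^{-1/2}). \tag{7}$$

*Step 5: removing the groups.* Write $\tilde b+F$ and $\tilde v$ as averages over the $n$ observations. In the term of observation $i\in I_j$, replace $(\bar m_j,\bar\sigma_j)$ by $(m(U_i),\sigma(U_i))$. Since $|\sigma(U_i)-\bar\sigma_j|\le|\sigma^2(U_i)-\bar\sigma_j^2|/\sigma_0$, inequality (3) and Lemma 1 bound the expected $L^1$ change by $C\delta_k$.

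The new expressions are averages of i.i.d. terms, with means $b_h+F$ and $v_h$ and variances at most $\Theta/n$. Thus
$$E\|\tilde b-b_h\|_1+E\|\tilde v-v_h\|_1\le C(\delta_k+n^{-1/2}). \tag{8}$$
Now use (6) and $|\sqrt{\tilde v/k}-\sqrt{v_h/k}|\le1/k+|\tilde v-v_h|$. For $|t|\le T$, the difference $|e-\Psi(b_h,\sqrt{v_h/k})|$ is at most
$$C/k+|\tilde b-b_h|+|\tilde v-v_h|+h^2\sqrt{\tilde v/k}.$$
For $|t|>T$ it is at most $|\tilde b-b_h|+C(\sqrt{\tilde v}+\sqrt{v_h})/\sqrt k$. Integrate and take expectations. By (7), (8) and $h^2/\sqrt k\le n^{-1/2}$, the result is at most $C(\delta_k+n^{-1/2})$. ∎

The quantity $R_{n,k}$ depends only on the joint law of the conditional mean and variance. Their regularity as functions of $X$ enters only through the remainder. We next bound the terms of the formula.

**Lemma 3.** *Assume (A), and let $\gamma=(E|Y-EY|^3)^{1/3}$.*

*(a) $\int\sqrt{v_h}\le2\gamma\sqrt h$. If $\sigma$ is constant and $F$ has a density $f$, then $\sqrt{v_h/h}\to\pi^{-1/4}\sqrt{\sigma f}$ in $L^1$ as $h\to0$.*

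*(b) $ch^2\le B(h)\le Ch$ and $EK_{n,k}\ge ch^2-C\delta_k$.*

*(c) If $F$ is not singular, then $\int\sqrt{v_h}\ge c\sqrt h$ and $K_{n,k}\ge c/k$.*

**Proof.** (a) The even function $H=\Phi(1-\Phi)$ has $\int H=\pi^{-1/2}$ and $\int z^2H(z)\,dz=\frac56\pi^{-1/2}$. Put $\mu=EY$. Since $(m(U)-\mu)^2+\sigma^2(U)=E((Y-\mu)^2|U)$, Jensen's inequality gives
$$\int\big(\gamma^2+(t-\mu)^2\big)v_h\,dt\le\frac h{\sqrt\pi}E\Big[\sigma(U)\big(\gamma^2+(m(U)-\mu)^2+\sigma^2(U)\big)\Big]\le\frac{2h\gamma^3}{\sqrt\pi}.$$
By Cauchy–Schwarz, $(\int\sqrt{v_h})^2\le2\sqrt\pi\gamma^2h\le4\gamma^2h$. The same argument makes the tails of $\int\sqrt{v_h/h}$ small, uniformly in $h$.

For constant $\sigma$, the function $v_h/h$ is the convolution of $\sigma f/\sqrt\pi$ with an approximate identity. It converges in $L^1$, so its square root converges in $L^2$. With the tail bound, this gives convergence of the square root in $L^1$.

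(b) The upper bound follows by coupling. Let $\phi(y)=\sqrt{1+y^2}$ and $M=1+2E|m(U)|$. The expression $\phi(y+x)-\phi(y)-\phi'(y)x$ is always nonnegative. For $|y|\le M$ and $0<\eta\le1$, it is at least
$$c\min(x^2,|x|)\ge c(\eta x^2-\eta^2|x|^3).$$
Take $y=\bar m_j$ and $x=\hat a_j-\bar m_j$. Given $\mathbf X$, this $x$ is centered and has variance at least $\sigma_0^2h^2/2$. Markov's inequality gives $\sum w_jP(|\bar m_j|\le M)\ge1/2$. The Marcinkiewicz–Zygmund inequality gives $\sum w_jE|\hat a_j-\bar m_j|^3\le Ch^3$. For a small fixed $\eta$ we obtain
$$E\sum_jw_j\big(\phi(\hat a_j)-\phi(\bar m_j)\big)\ge ch^2.$$
As $\phi$ is 1-Lipschitz, Lemma 1 yields $EK_{n,k}\ge ch^2-C\delta_k$. The same argument with $y=m(U)$ and $x=h\sigma(U)Z$ gives $B(h)\ge ch^2$.

(c) We have $v_h(t)\ge H(1)P(|m(U)-t|\le h\sigma_0)$. The right side is nondecreasing in $h$. Divided by $h$, it tends almost everywhere to $2\sigma_0H(1)F'(t)$. Fatou's lemma gives the first claim for small $h$, and monotonicity extends it to $h\le1$.

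Next, $dF$ dominates a measure of some mass $\alpha>0$ with density at most 1. Half of this mass lies at distance at least $\alpha/(4k)$ from the $k$ atoms of $\hat F_k$. Hence $K_{n,k}\ge\alpha^2/(8k)$. ∎

**Corollary 4.** *Assume (A) and that $F$ is not singular. Put $Q=B(h)+(nk)^{-1/4}$. For large $n$ and all $k$,*
$$cQ-C\delta_k\le EK_{n,k}\le C(Q+\delta_k). \tag{9}$$
*If $m$ and $\sigma$ also have bounded variation, then*
$$EK_{n,k}\asymp B\big(\sqrt{k/n}\big)+(nk)^{-1/4}+1/k. \tag{10}$$
*In that case, if $B(h)\asymp h^s$, then $k_n^*\asymp n^{(2s-1)/(2s+1)}$ and the smallest expected error has order $n^{-s/(2s+1)}$.*

**Proof.** By (4) and Lemma 3, $R_{n,k}\asymp Q\ge c(h^2+(nh)^{-1/2})\ge cn^{-2/5}$. So the term $n^{-1/2}$ in (5) is negligible. For the upper bound in (9), use $h^2\le CQ$. For the lower bound, use $h^2\le C(EK_{n,k}+\delta_k)$.

Under bounded variation, $\delta_k\le C/k\le C\,EK_{n,k}$, which gives (10). Finally, Lemma 3(b) forces $1\le s\le2$. The terms $h^s$ and $(nh)^{-1/2}$ balance at $h\asymp n^{-1/(2s+1)}$, where $1/k$ is of no larger order. ∎

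For instance, suppose that $F$ also has an atom. The blurred distribution function is $C/h$-Lipschitz, so $B(h)\asymp h$, and (10) gives the familiar $k_n^*\asymp n^{1/3}$.

## 4 On the Optimal Number of Intervals

We now identify the constants in two basic situations. The first includes every $m\in C^2[0,1]$ with nonvanishing derivative, but it also allows jumps in $m$. The second concerns regression functions with turning points.

**Proposition 5.** *Assume (A), with $\sigma$ constant.*

*(i) Suppose that $p>8$, that $\omega(m,\delta)=O(\delta^{1-1/p})$, and that $F$ has a density $f$ of bounded variation on $\mathbb R$. Then $k_n^*\asymp n^{3/5}$ and $\min_kEK_{n,k}\asymp n^{-2/5}$.*

*If moreover $Y$ is conditionally Gaussian and $k\sim\lambda n^{3/5}$, then $n^{2/5}K_{n,k}$ converges in mean to*
$$L(\lambda)=\int\Psi\Big(\tfrac12\lambda\sigma^2f',\,(\pi\lambda)^{-1/4}\sqrt{\sigma f}\Big)dt+\tfrac12\lambda\sigma^2V,$$
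*where $V$ is the total variation of the singular part of $df$. In this case $k_n^*/n^{3/5}$ tends to the unique minimizer of $L$.*

*(ii) Suppose that $m\in C^5[0,1]$ and that $m'$ vanishes exactly at $u_1,\dots,u_\nu\in(0,1)$, where $\nu\ge1$. Suppose that $m''(u_i)\ne0$ and that the values $t_i=m(u_i)$ are distinct. Put $f=F'$, $\beta(x)=E\sqrt{(x+Z)_+}-\sqrt{x_+}$, and*
$$A_1=\sigma^{3/2}\|\beta\|_1\sum_i\sqrt{8/|m''(u_i)|},\qquad A_2=2^{1/2}\pi^{-3/4}\sigma^{1/2}\int\sqrt f .$$
*If $k\sim\lambda\sqrt n$, then $n^{3/8}K_{n,k}\to A_1\lambda^{3/4}+A_2\lambda^{-1/4}$ in mean. Moreover, $k_n^*\sim A_2\sqrt n/(3A_1)$.*

**Proof.** We begin with two observations. Put $\tau=h\sigma$. If the derivative of a function $G$ has bounded variation, Taylor's formula gives
$$EG(t+\tau Z)-G(t)=\tfrac12\tau^2\,(G''*\Lambda_\tau)(t). \tag{11}$$
Here $G''$ is a finite measure, $\Lambda(x)=2E(Z-|x|)_+$ is a probability density, and $\Lambda_\tau=\tau^{-1}\Lambda(\cdot/\tau)$.

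Next, suppose that $b_n\to b$ and $d_n\to d$ in $L^1$, while $z_n\to0$ almost everywhere and $\|z_n\|_1\to\zeta$. Then
$$\int\Psi(b_n+z_n,d_n)\to\int\Psi(b,d)+\zeta. \tag{12}$$
Indeed, the Lipschitz property lets us replace $b_n,d_n$ by their limits. Dominated convergence then applies, since $|\Psi(b+z_n,d)-|z_n||\le|b|+d$.

(i) By (11) and Lemma 3, $B(h)\asymp h^2$. Since $p>8$, we have $\delta_k=o((nk)^{-1/4})$ uniformly for $k\ge n^{2/5}/\log n$. In this range, (9) gives $EK_{n,k}\asymp k/n+(nk)^{-1/4}$. For smaller $k$, Lemma 3(c) gives an error of at least $cn^{-2/5}\log n$. This proves the statements about orders.

In the Gaussian case with $k\sim\lambda n^{3/5}$, the remainder in Proposition 2 is $o(n^{-2/5})$. Split $df$ in (11) into its absolutely continuous and singular parts. After convolution with $\Lambda_\tau$, the first tends to $f'$ in $L^1$. The second tends to zero almost everywhere, and its $L^1$ norm tends to $V$. Lemma 3(a) and (12) give the limit $L(\lambda)$.

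The function $\Psi$ is convex, nondecreasing in $|b|$ and strictly increasing in $d$. Hence $L(e^x)$ is strictly convex in $x$, and it tends to infinity at both ends. Every subsequential limit of $k_n^*/n^{3/5}$ is positive and finite and must minimize $L$. So the sequence converges to the unique minimizer.

(ii) Put $\kappa_i=\sqrt{8/|m''(u_i)|}$ and $e_i=\operatorname{sign}m''(u_i)$. We claim that the derivative of
$$G(t)=F(t)-\sum_ie_i\kappa_i\sqrt{(e_i(t-t_i))_+}$$
has bounded variation. Near $u_i$, write $m(u)=t_i+e_iy^2$, where $u=u(y)$ is a $C^3$ change of variable with $u'(0)=\kappa_i/2$. A neighborhood symmetric in $y$ contributes $(u'(y)+u'(-y))/(2y)$ to $f(t_i+e_iy^2)$, for $y>0$. Subtracting $\kappa_i/(2y)$ leaves
$$\frac12\int_0^1\big(u''(xy)-u''(-xy)\big)dx,$$
which is $C^1$ in $y$. The rest of $[0,1]$ consists of finitely many intervals where $m'\neq0$, and each contributes a density of bounded variation. The subtracted derivatives have bounded variation away from $t_i$. This proves the claim.

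Applying (11) to $G$, we obtain
$$\Big\|b_h-\sum_ie_i\kappa_i\sqrt\tau\,\beta\big(e_i(\cdot-t_i)/\tau\big)\Big\|_1\le C\tau^2.$$
Since $\beta(x)=O(|x|^{-3/2})$, the sum divided by $\tau^{3/2}$ tends to zero away from the $t_i$. As the $t_i$ are distinct, its $L^1$ norm tends to $\|\beta\|_1\sum\kappa_i$.

For $k\sim\lambda\sqrt n$, the remainder in (5) is $O(n^{-1/2})$. The limit follows from (12) with $b=0$ and Lemma 3(a). Corollary 4 with $s=3/2$ gives $k_n^*\asymp\sqrt n$. The subsequence argument in (i) then gives the constant. ∎

Thus the square root rule of [1] has the optimal order in case (ii). It does not in the Gaussian model where it was tested.

**Corollary 6.** *Let $(X,Y)$ be Gaussian, with standard marginals and correlation $0<|\rho|<1$. Put $N=n\rho^2/(1-\rho^2)$ and*
$$L_0(\lambda)=\int\Psi\Big(\tfrac12\lambda x\varphi(x),\,(\pi\lambda)^{-1/4}\sqrt{\varphi(x)}\Big)dx.$$
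*If $k\ge n^{2/5}$ and $k/n\to0$, then the ratio of $K_{n,k}$ to*
$$|\rho|\,N^{-2/5}L_0(kN^{-3/5}) \tag{13}$$
*tends to 1 in mean. Moreover, $k_n^*\sim\lambda_0N^{3/5}$, where $\lambda_0$ is the unique minimizer of $L_0$.*

**Proof.** Here $m=\rho\Phi^{-1}$ is monotone and belongs to every $L^p$ with $p<\infty$. Also $\sigma^2=1-\rho^2$, and $f$ is the $N(0,\rho^2)$ density. In the stated range, the remainder in Proposition 2 is $o(h^2+(nk)^{-1/4})$. By (11) and Lemma 3(a), up to an error of the same order,
$$R_{n,k}=\int\Psi\Big(\tfrac12h^2\sigma^2f',\,(\pi nk)^{-1/4}\sqrt{\sigma f}\Big)dt.$$
The substitution $t=|\rho|x$ gives (13). Proposition 5(i) gives the last assertion. ∎

Numerically, $\lambda_0\approx1.64$ and $L_0(\lambda_0)\approx1.32$. The correlation therefore determines the constant in $k_n^*$ but not the exponent. The choice $k=\lceil n^{|\rho|^{2/3}}\rceil$ attains the optimal order only at $|\rho|=(3/5)^{3/2}\approx0.465$.

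**Example.** Table 2 of [1] reports Kantorovich errors of the OLP estimator for $n=10^5$ and $k=\lfloor\sqrt n\rfloor=316$. Table 1 compares them with (13), which has no fitted parameter. For $\rho=0$ we have $K_{n,k}=\sum w_j|\hat a_j|$, so we use $\sqrt{2k/(\pi n)}$ instead. The largest discrepancy is about the size of the neglected terms $n^{-1/2}\approx1/k\approx0.003$.

| $\rho$ | Simulated in [1] | Formula |
|---|---|---|
| 0 | 0.045 | 0.0449 |
| 0.09 | 0.015 | 0.0145 |
| 0.18 | 0.009 | 0.0097 |
| 0.27 | 0.011 | 0.0099 |
| 0.36 | 0.010 | 0.0107 |
| 0.45 | 0.010 | 0.0115 |
| 0.54 | 0.013 | 0.0122 |
| 0.63 | 0.013 | 0.0126 |
| 0.72 | 0.012 | 0.0127 |
| 0.81 | 0.013 | 0.0123 |
| 0.9 | 0.014 | 0.0112 |

Table 1: simulated and predicted Kantorovich errors

In the Gaussian model we can also treat the Kolmogorov metric.

**Proposition 7.** *In the model of Corollary 6, let $n^a\le k\le n^{a'}$ with $1/3<a<a'<1$. Then the ratio of $\sup_t|\hat F_k(t)-F(t)|$ to*
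$$\sup_x\Big\{\frac k{2N}|x|\varphi(x)+(\pi Nk)^{-1/4}\sqrt{\varphi(x)\log(n/k)}\Big\} \tag{14}$$
*tends to 1 in probability. In this range, (14) is smallest for $k\asymp n^{3/5}(\log n)^{2/5}$, where it has order $(\log n/n)^{2/5}$.*

**Proof.** Put $d=(nk)^{-1/4}$ and $G(t)=\sum w_j1\{\bar m_j\le t\}$. Since $m$ is monotone, $G$ is uniformly within $2/k$ of the empirical distribution function of the $m(U_i)$. With probability tending to one,
$$\|G-F\|_\infty\le\epsilon_n:=2/k+n^{-1/2}\log n\le n^{-c}\min(d,h).$$
Condition on such an $\mathbf X$, and write $\hat a_j=\bar m_j+\sigma n_j^{-1/2}Z_j$. By (1), $|\Phi(zh\sqrt{n_j})-\Phi(z)|\le Ch^2e^{-z^2/8}$. Integration by parts lets us replace $G$ by $F$ and gives, uniformly in $t$,
$$E(\hat F_k(t)|\mathbf X)=F(t)+b_h(t)+O(\epsilon_n+h^3),\qquad \mathrm{Var}(\hat F_k(t)|\mathbf X)=d^2\Big(\frac{\sigma f(t)}{\sqrt\pi}+o(1)\Big).$$
Also $b_h=\frac12h^2\sigma^2f'+o(h^2)$ uniformly. Let $W=\hat F_k-E(\hat F_k|\mathbf X)$, and let $d(t)$ be its conditional standard deviation. Its summands are bounded by $2/k\le n^{-c}d$. Fix a small $\eta>0$.

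For the upper bound, take a grid of step $h/\log^2n$ in $[-\log n,\log n]$. By Bernstein's inequality,
$$|W(t)|\le(d(t)+\eta d)\sqrt{2\log(1/h)}$$
fails at a grid point with probability at most $2h^{1+c\eta}$. So it holds on the whole grid with probability tending to one.

An increment of $W$ within one grid step has variance at most $Cd^2/\log^2n$. It therefore exceeds $d$ in absolute value with probability at most $2e^{-c\log^2n}$. This extends the bound to a grid of step $1/n$, at the extra cost $d$. Monotonicity of $\hat F_k$ and $F$ then bounds $\|\hat F_k-F\|_\infty$ by its maximum on that grid plus $O(1/n)$.

For the lower bound, let $x_n\in[0,1]$ attain (14). Take $\lfloor h^{-1}/\log^2n\rfloor$ points $t_i$, spaced $h\log n$ apart and within $1/\log n$ of $|\rho|x_n$. Outside an event of probability smaller than any power of $n$, all $|Z_j|\le\frac14\log n$. Then only groups with $|\bar m_j-t_i|<\frac12h\log n$ can cross the level $t_i$. These sets of groups are disjoint, so the $W(t_i)$ agree with independent sums up to negligible errors.

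Kolmogorov's exponential bounds [14, Section 5.2] state that a sum of independent centered terms, of total variance 1 and each bounded by $o(1/x)$, exceeds $x\to\infty$ with probability $e^{-(1+o(1))x^2/2}$. Hence each of our sums deviates by $(1-\eta)d(t_i)\sqrt{2\log(1/h)}$ in the direction of the bias with probability at least $h^{1-\eta}$. At least one does so with probability tending to one. Let $\eta\to0$, and note that $2\log(1/h)=\log(n/k)$. The last assertion follows by balancing the two terms in (14). ∎

Since the best exponent depends on the unknown law, we also give a rule that uses only the data. Let $\hat\gamma$ be the sample version of $\gamma$, and let $\mathcal G$ be the set of powers of two in $[n^{1/3}\log n,n]$. Define $\hat k$ as the largest $k\in\mathcal G$ such that
$$K(\hat F_k,\hat F_l)\le6\hat\gamma\,(nl)^{-1/4}\quad\text{for all } l\in\mathcal G,\ l<k. \tag{15}$$

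**Proposition 8.** *Assume (A), that $m$ and $\sigma$ have bounded variation, and that $B(h)=O(h^s)$ for some $1<s\le2$. Then $K(\hat F_{\hat k},F)=O_P(n^{-s/(2s+1)})$.*

**Proof.** Fix $0<\eta<1$, and let $k_0$ be the largest element of $\mathcal G$ below $\eta\,n^{(2s-1)/(2s+1)}$. It exists for large $n$. By (4), (5) and Lemma 3(a),
$$\sum_{k\in\mathcal G,\,k\le k_0}E\big((nk)^{1/4}K_{n,k}-2\gamma\big)_+\le C\sum_{k\in\mathcal G,\,k\le k_0}(nk)^{1/4}\Big(h^s+\frac1k+\frac1{\sqrt n}\Big).$$
The three sums on the right are geometric, and their total is at most $C\eta^{3/4}+o(1)$.

So, with probability at least $1-C\eta^{3/4}-o(1)$, we have $5\gamma\le6\hat\gamma\le7\gamma$ and $K_{n,k}\le\frac52\gamma(nk)^{-1/4}$ for all these $k$. On this event, $k_0$ satisfies (15), and thus $\hat k\ge k_0$. The triangle inequality gives $K(\hat F_{\hat k},F)\le10\gamma(nk_0)^{-1/4}$. Since $\eta$ is arbitrary, the result follows. ∎

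## 5 A Comparison with Arbitrary Estimators

Let $s>1$ and $r=\lceil s\rceil-1$. Let $\mathcal P(s,M)$ be the class of laws with $X$ continuous and $Y=m(U)+\varepsilon$ such that:

i) $\varepsilon$ is centered and independent of $X$, with $E|\varepsilon|^{r+2}\le M$;

ii) $\sup|m|$ and the total variation of $m$ are at most $M$;

iii) $F^{(r-1)}$ is absolutely continuous, and $\|F^{(r)}(\cdot+x)-F^{(r)}\|_1\le M|x|^{s-r}$ for all $x$.

Put $\ell=\lceil n^{2/(2s+1)}\rceil$. Before ranking, discard fewer than $r!\,\ell$ observations, so that the sample size, still written $n$, is a multiple of $r!\,\ell$. Define
$$\hat F^{\rm ext}=\sum_{i=1}^rc_i\,\hat F_{n/(i\ell)},\qquad c_i=\frac{(-1)^{r-i}\,i^r}{i!\,(r-i)!}.$$
For $s\le2$ this is the ordinary OLP estimator. For $s>2$ it need not be monotone, and $K$ still denotes the $L^1$ distance. The weights do not involve the unknown noise law.

**Proposition 9.** *Fix $s>1$ and a sufficiently large $M$. Then, as $n\to\infty$,*
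$$\inf_{\hat F}\sup_{\mathcal P(s,M)}EK(\hat F,F)\asymp\sup_{\mathcal P(s,M)}EK(\hat F^{\rm ext},F)\asymp n^{-s/(2s+1)},$$
*where the infimum is over all estimators. On the same class, every estimator of $m$ satisfies $\sup E\|\hat m-m\|_1\ge cn^{-1/3}$.*

**Proof.** *Upper bound.* Let $\mu_l$ be the law of the mean $\bar\varepsilon$ of $l$ noise variables, where $l$ divides $n$. Put $k=n/l$ and $G(t)=k^{-1}\sum1\{\bar m_j\le t\}$. Then $E(\hat F_k|\mathbf X)=G*\mu_l$. Comparing $G$ with the empirical distribution of the $m(U_i)$ by Lemma 1, we get $EK(G,F)\le C(1/k+n^{-1/2})$.

With $\bar\varepsilon'$ an independent copy of $\bar\varepsilon$,
$$\int\mathrm{Var}(\hat F_k(t)|\mathbf X)\,dt=\frac{E|\bar\varepsilon-\bar\varepsilon'|}{2k}\le\frac{Ch}k.$$
Apply Cauchy–Schwarz on $|t|\le M+1$. Outside this interval, the conditional variance is at most $Ch^3k^{-1}(|t|-M)^{-3}$. It follows that
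$$EK(\hat F_k,F*\mu_l)\le C\big((nk)^{-1/4}+1/k\big).$$
For $l=i\ell$ with $i\le r$, this is $O(n^{-s/(2s+1)})$.

It remains to compare $F*\mu$ with $F$, where $\mu=\sum c_i\mu_{i\ell}$. The usual finite difference identities give $\sum c_i=1$ and $\sum c_ii^{-j}=0$ for $1\le j\le r-1$. The first moment of $\mu_l$ is zero. For $2\le q\le r$, expanding the $q$-th power of a sum shows that its $q$-th moment is a fixed linear combination of $l^{-1},\dots,l^{-(q-1)}$.

Thus $\mu$ has mass one, and its moments of orders $1,\dots,r$ vanish. Taylor's formula, condition iii) and the Marcinkiewicz–Zygmund inequality give
$$\|F*\mu-F\|_1\le M\int|x|^s\,d|\mu|\le C\ell^{-s/2}\le Cn^{-s/(2s+1)}.$$

*Lower bounds.* We use Assouad's lemma [15, Section 2.7] in the following form. Consider models indexed by $\{0,1\}^J$. Suppose that coordinate $j$ alone determines the target function on the $j$-th of $J$ disjoint intervals, and that switching it changes the target there by at least $\alpha$ in $L^1$. If the sample laws of neighboring models have bounded Kullback–Leibler divergence, the minimax $L^1$ risk is at least $cJ\alpha$.

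Take $X$ uniform and $\varepsilon$ standard normal. The divergence between the models with regression functions $m_1$ and $m_2$ is then $\frac n2\|m_1-m_2\|_2^2$. Let $F_0$ be a $C^\infty$ distribution function of a law on $[-1,1]$, with slope 1 on $[-1/4,1/4]$. Divide the latter interval into $J$ equal parts.

For the first bound, fix a small smooth bump supported in $(0,1)$. On each part, either add or omit a copy of it, rescaled to that part and multiplied by $J^{-s}$. Each resulting $F$ has slope at least $1/2$ there and satisfies iii). Take $m=F^{-1}$, which satisfies ii). One switch changes $F$ by $cJ^{-s-1}$ in $L^1$. It changes $m$ by $O(J^{-s})$ on an interval of length $1/(2J)$, so the divergence is $O(nJ^{-2s-1})$. The choice $J=\lceil n^{1/(2s+1)}\rceil$ gives the lower bound $cn^{-s/(2s+1)}$.

For the second bound, start from $m=F_0^{-1}$. On each of the $J$ corresponding intervals where it is linear, either reverse its argument or leave it unchanged. The law $F_0$ is preserved, and the total variation stays bounded. One switch changes $m$ by $cJ^{-2}$ in $L^1$, with divergence $O(nJ^{-3})$. Take $J=\lceil n^{1/3}\rceil$. ∎

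## 6 Conclusion

We have obtained a formula for the Kantorovich error of the OLP estimator. It shows that the best number of intervals is governed by how much the distribution of $E(Y|X)$ changes under blurring. Under the conditions of Proposition 5, that number has order $n^{3/5}$ for a density of bounded variation and $n^{1/2}$ for nondegenerate turning points. Both are far above the $n^{1/3}$ intervals that suit the regression function.

With additive independent noise, the estimator or its extrapolation is minimax optimal in rate over $\mathcal P(s,M)$, although the regression function cannot be recovered there faster than $n^{-1/3}$. We have proved the exact constant in the $n^{3/5}$ regime only for conditionally Gaussian responses, and the result for the Kolmogorov metric only in the bivariate Gaussian model.
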